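\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of the RobustLDS bound for learning\\ linear dynamical systems under adversarial corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

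\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a sparse, stable linear dynamical system from one trajectory in which an adversary has overwritten some of the states. Ruwanpathirana and Tyagi recently proved a non-asymptotic error bound for least squares with a group-sparse penalty, using generic chaining, suprema of chaos processes and self-normalized martingales. We give a short, self-contained proof of their theorem. Minimizing out the outlier variables leaves a Huber loss, which we compare with the Huber loss of the uncorrupted trajectory. The only probabilistic tools are scalar Chernoff bounds and a union bound. The same argument removes logarithmic factors from the error and lets the adversary choose the corrupted times after seeing the data.
\end{abstract}

\section{Introduction}\label{sec:intro}
A classical way to protect linear regression against outliers is to give each observation its own error variable, and to penalize these variables so that few of them are non-zero \citep{gannaz,sheowen}. The resulting estimator can be viewed either as a lasso with an enlarged design matrix or as the M-estimator of \citet{huber}. Both views have led to sharp guarantees when the clean observations are i.i.d.\ \citep{dalalyan,chinot}. For dependent observations, the choice of view has a large effect on the difficulty of the analysis.

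\paragraph{Learning linear dynamical systems (LDS).} Starting from $x_0=0$, let the states evolve as
\begin{equation}\label{eq:lds}
x_{t+1}=A^*x_t+\eta_{t+1},\qquad t=0,\dots,T-1,
\end{equation}
with independent noise vectors $\eta_t\sim\calN(0,I_n)$. When the trajectory is observed exactly, finite-sample guarantees for estimating a stable matrix $A^*\in\R^{n\times n}$ are known for least squares \citep{jedra} and, if $A^*$ is sparse, for the lasso \citep{basu,kock}.

\paragraph{Our setting.} We work in the model of \citet{rt}. The learner sees $(\tx_t)_{t=1}^T$, where $\tx_t=x_t$ outside an unknown set $\calS\subset[T]$ of size $s$, and $\tx_t$ is arbitrary on $\calS$. For $k$-sparse $A^*$, their main theorem says that a group-sparse lasso estimates $A^*$ and the outliers jointly at the rate $\sqrt{k/T}+\sqrt{ns/T}$, up to logarithmic factors. Their proof takes the first view above. It therefore needs a restricted lower isometry for an enlarged design which is both dependent and corrupted, and this includes controlling a cross term between the two estimation errors. The argument uses seven lemmas, which draw on Talagrand's majorizing measure theorem, Gaussian width estimates, the chaos bound of \citet{kmr} and the self-normalized martingale bound of \citet{abbasi}. We are not aware of another proof.

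\subsection{Our contributions}
\begin{enumerate}
\item We prove the main theorem of \citet{rt}, restated as Theorem~\ref{thm:main}, without any of the tools just listed. We take the second view, in which there is no enlarged design and no cross term. The outliers are handled by one deterministic Lipschitz bound, so no probabilistic estimate involves corrupted data.
\item The proof yields a stronger statement at no extra cost (Theorem~\ref{thm:explicit}). It has explicit constants, needs a shorter trajectory and holds against an adaptive adversary. It also bounds the error of $\hA$ alone by a quantity that is linear in $s/T$.
\end{enumerate}

\subsection{Related work}
Each ingredient of our argument is known. Our contribution is to show that, suitably combined, these elementary ingredients suffice.

\paragraph{Outlier penalties and the Huber loss.} The equivalence of the two appears in \citet{gannaz}, \citet{sheowen} and \citet{dalalyan}, among others. Our deterministic argument is closest to that of \citet{chinot}. For i.i.d.\ regression with corrupted labels, he combines the Lipschitz property of a convex loss with its local curvature. Using convexity to restrict attention to a neighborhood of the truth is a standard device; see \citet{fan} and, for the Huber loss, \citet{sun}. \citet[Section~5]{dalalyan} suggest discarding covariates with large $\ell_\infty$ norm before Huber regression, and \citet{sasai} truncate them. Huber-type estimators for dynamical systems were studied by \citet{halder} under heavy tails and by \citet{kim} under attacks on the process noise.

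\paragraph{Learning from clean states.} A restricted eigenvalue bound follows from entrywise concentration of the Gram matrix \citep{vdgb}, and \citet{kock} used this for vector autoregressions. This route needs a sample size quadratic in the sparsity, which Theorem~\ref{thm:main} already assumes. Viewing the entries of the Gram and noise matrices as Gaussian quadratic forms follows \citet{basu}. The bound on the linear map from noise to states is from \citet{jedra}.

\paragraph{Learning from corrupted states.} The estimator, its tuning and Theorem~\ref{thm:main} are due to \citet{rt}. We keep three routine steps of their proof, namely the $\ell_1$ cone inequality and the union bounds on $\norm{x_t}_\infty$ and $\norm{\eta_t}_2$.

\subsection{Notation}
For a matrix $B$, we write $B_{i,:}$ for its $i$-th row, $\norm{B}_2$ for its spectral norm and $\norm{B}_F$ for its Frobenius norm. The sum and the maximum of the absolute values of its entries are $\norm{B}_{1,1}$ and $\norm{B}_{\infty,\infty}$, and $\norm{B}_{2,1}$ is the sum of the Euclidean norms of its columns. We call $B$ $k$-sparse if at most $k$ of its entries are non-zero. The entrywise inner product is $\langle\cdot,\cdot\rangle$. Logarithms are natural, and $\sum_t$ always runs over $t\in[T-1]$.

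\section{Robust learning using group-sparse lasso}\label{sec:main}
Put $u_t^*=(\tx_{t+1}-x_{t+1})-A^*(\tx_t-x_t)$, so that
\begin{equation}\label{eq:obs}
\tx_{t+1}=A^*\tx_t+\eta_{t+1}+u_t^*,\qquad t\in[T-1].
\end{equation}
The vector $u_t^*$ vanishes outside the set of affected transitions
\[
\tS=\{t\in[T-1]:\ t\in\calS\text{ or }t+1\in\calS\},\qquad |\tS|\le 2s .
\]
Let $Y,\bar Y,U^*\in\R^{n\times(T-1)}$ have $t$-th columns $\tx_t$, $\tx_{t+1}$ and $u_t^*$ respectively. Given a threshold $r>0$, let $D$ be the diagonal matrix with entries
\[
D_t=\mathbf{1}\{\norm{\tx_t}_\infty\le r\text{ and }\norm{\tx_{t+1}}_\infty\le r\},\qquad t\in[T-1].
\]
With $\calA=\{A\in\R^{n\times n}:\norm{A}_{1,1}\le\norm{A^*}_{1,1}\}$, the estimator of \citet{rt} is
\begin{equation}\label{eq:est}
(\hA,\hU)\in\operatorname*{argmin}_{A\in\calA,\ U\in\R^{n\times(T-1)}}\ \frac12\norm{(\bar Y-AY)D-U}_F^2+\lambda\norm{U}_{2,1}.
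\end{equation}
For a failure probability $\delta\in(0,1)$, they take
\begin{equation}\label{eq:lambda}
\lambda=2\Big(\sqrt n+n^{1/4}\log^{1/4}(T/\delta)+\sqrt{2\log(T/\delta)}\Big),
\end{equation}
and we use this value throughout. They make two assumptions.

\begin{assumption}[Adversary]\label{as:adv}
The set $\calS$ is chosen independently of $(x_t)_{t=1}^T$. The values $(\tx_t)_{t\in\calS}$ are unrestricted.
\end{assumption}

\begin{assumption}[Stability of $A^*$]\label{as:stab}
$J:=\sum_{i\ge0}\norm{(A^*)^i}_2<\infty$.
\end{assumption}

The term $i=0$ shows that $J\ge1$. The result we reprove is the following.

\begin{theorem}[{\citealp[Theorem~1]{rt}}]\label{thm:main}
There are absolute constants $c_1,c_2,c_3,c'>1$ with the following property. Suppose that Assumptions~\ref{as:adv} and~\ref{as:stab} hold and that $A^*$ is $k$-sparse, where $1\le k<n^2$. Fix $\delta\in(0,1)$ and set
\[
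L=J^4k^2\log\Big(\frac{n^2}{k}\Big)\max\Big\{s,\log\frac n\delta\Big\},\qquad r=c_3J\sqrt{\log\frac{Tn}{\delta}} .
\]
If $T\ge c'L\log^2(nL/\delta)$, then with probability at least $1-\delta$ all solutions of \eqref{eq:est} obey
\[
\norm{\hA-A^*}_F^2+\frac1T\norm{(\hU-U^*)D}_F^2
\le c_1\frac{J^2k\log(Tn/\delta)\log(n/\delta)}{T}+c_2\max\Big\{n,\log^2\frac T\delta\Big\}\frac sT .
\]
\end{theorem}

The range $1\le k<n^2$ is implicit in the original statement, whose condition on $T$ is defined only when $L>0$. We obtain Theorem~\ref{thm:main} by substitution from the next result, which also covers $k=n^2$ and does not need Assumption~\ref{as:adv}.

\begin{theorem}\label{thm:explicit}
Suppose that Assumption~\ref{as:stab} holds and that $A^*$ is $k$-sparse, where $1\le k\le n^2$. Fix $\delta\in(0,1)$ and $T\ge2$, and set
\[
m=\min\{k,n\},\qquad \ell=\log(8n^2/\delta),\qquad r=2J\sqrt{\log(Tn/\delta)} .
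\]
Assume that
\begin{equation}\label{eq:T}
T\ge10^4\,r^2m\,(s+J^2m\ell).
\end{equation}
Then with probability at least $1-\delta$, simultaneously for all ways of corrupting at most $s$ states and all solutions of \eqref{eq:est},
\begin{equation}\label{eq:bounds}
\norm{\hA-A^*}_F\le\rho:=24J\sqrt{\frac{k\ell}{T}}+32\lambda r\sqrt m\,\frac sT
\qquad\text{and}\qquad
\norm{(\hU-U^*)D}_F^2\le8\lambda^2s .
\end{equation}
\end{theorem}

\begin{remark}
Ignoring logarithms and $J$, condition \eqref{eq:T} asks for $T$ of order $m^2+ms$, while Theorem~\ref{thm:main} asks for $k^2\max\{s,1\}$. The contribution of the outliers to $\rho^2$ is quadratic in $s/T$, a dependence that \citet{rt} left for future work. However, its coefficient grows with $n$ and $k$, and we do not claim that it is optimal.
\end{remark}

The complete proof is in Appendices~\ref{app:tools} and~\ref{app:proof}. It has four steps.
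\begin{enumerate}
\item Minimizing \eqref{eq:est} over $U$ leaves a convex Huber loss $F(A)$.
\item The loss $F$ differs from the Huber loss $F_0$ of the entire uncorrupted trajectory at no more than $2s$ time indices. The terms at these indices are Lipschitz in $A$, thanks to the filter $D$.
\item Near $A^*$, the loss $F_0$ is exactly the least-squares loss, and it grows quadratically in feasible directions. Beyond distance $\rho$ this growth outweighs the noise and the Lipschitz terms. Convexity then gives $\norm{\hA-A^*}_F\le\rho$.
\item The bound on $\hU$ is read off column by column from the soft-thresholding formula.
\end{enumerate}

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI model.

\appendix

\section{Technical tools}\label{app:tools}
We need two textbook tools, and include their derivations for completeness.

\paragraph{The Huber function.} Let $\pi$ be the Euclidean projection of $\R^n$ onto the ball of radius $\lambda$ about the origin. For $z\in\R^n$, the strictly convex function $u\mapsto\frac12\norm{z-u}_2^2+\lambda\norm{u}_2$ has the unique minimizer $u=z-\pi(z)$, because $\pi(z)$ is a subgradient of $\lambda\norm{\cdot}_2$ at that point. The minimum value is
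\[
h(z)=\begin{cases}\frac12\norm{z}_2^2,&\norm{z}_2\le\lambda,\\[2pt] \lambda\norm{z}_2-\frac12\lambda^2,&\norm{z}_2>\lambda.\end{cases}
\]
This is a non-decreasing, convex, $\lambda$-Lipschitz function of $\norm{z}_2$. Hence $h$ is convex and $\lambda$-Lipschitz.

\paragraph{Gaussian tails.} The next lemma is the usual chi-square Chernoff computation (cf.\ \citealp{lm}). Part (ii) is a Gaussian case of the inequality of \citet{hw}.

\begin{lemma}\label{lem:gauss}
Let $g\sim\calN(0,I_d)$.
\begin{enumerate}
\item[(i)] For $v\ge0$, we have $\prob(\norm{g}_2>\sqrt d+v)\le e^{-v^2/2}$.
\item[(ii)] Let $P,Q\in\R^{(T-1)\times d}$ and $W=\langle Pg,Qg\rangle$. If $0<\ell\le T/16$, then
\[
\prob\big(|W-\E W|>3\norm{P}_2\norm{Q}_2\sqrt{T\ell}\,\big)\le2e^{-\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use Markov's inequality and the identity $\E e^{ag_1^2}=(1-2a)^{-1/2}$ for $a<1/2$.

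(i) With $y=\sqrt d+v$ and $a=(1-d/y^2)/2$, the probability is at most
\[
e^{-ay^2}(1-2a)^{-d/2}=e^{-v\sqrt d-v^2/2}\,(1+v/\sqrt d)^d\le e^{-v^2/2}.
\]

(ii) By scaling, we may assume $\norm{P}_2=\norm{Q}_2=1$. The eigenvalues $\mu_i$ of $(P^\top Q+Q^\top P)/2$ then satisfy $|\mu_i|\le1$ and $\sum_i\mu_i^2\le\norm{P^\top Q}_F^2\le T$. By rotation invariance, $W-\E W$ has the law of $\sum_i\mu_i(g_i^2-1)$. For $|a|\le1/4$,
\[
\log\E e^{a(g_1^2-1)}=\sum_{j\ge2}\frac{(2a)^j}{2j}\le\frac{a^2}{1-2|a|}\le2a^2 .
\]
Take $a=\pm\theta\mu_i$ with $\theta=\sqrt{\ell/T}\le1/4$. Each of the two tails is then at most $\exp(2\theta^2T-3\theta\sqrt{T\ell})=e^{-\ell}$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:explicit}}\label{app:proof}
We first prove Theorem~\ref{thm:explicit}. Since $T\ge2$, we have $r\ge J\ge1$, so \eqref{eq:T} implies $T\ge10^4J^4m^2\ell$.

For fixed $A$, the objective in \eqref{eq:est} separates over the columns of $U$. By Appendix~\ref{app:tools}, the matrix $\hA$ therefore minimizes over $\calA$ the convex function
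\[
F(A)=\sum_tD_t\,h(\tx_{t+1}-A\tx_t),
\]
and the columns of $\hU$ are
\begin{equation}\label{eq:uhat}
\hu_t=D_t\big(z_t-\pi(z_t)\big),\qquad\text{where }z_t=\tx_{t+1}-\hA\tx_t .
\end{equation}

Let $G=\sum_tx_tx_t^\top$ and $M=\sum_t\eta_{t+1}x_t^\top$, and let $\calE$ be the event on which
\begin{gather}
\max_{t\in[T]}\norm{x_t}_\infty\le r,\qquad \max_{t\in[T]}\norm{\eta_t}_2\le\lambda/2,\label{eq:E1}\\
\norm{G-\E G}_{\infty,\infty}\le3J^2\sqrt{T\ell},\qquad \norm{M}_{\infty,\infty}\le3J\sqrt{T\ell}.\label{eq:E2}
\end{gather}

\begin{lemma}\label{lem:event}
Under the hypotheses of Theorem~\ref{thm:explicit}, $\prob(\calE)\ge1-\delta$.
\end{lemma}

The proof is a union bound, given in Appendix~\ref{app:event}. The event $\calE$ does not involve the adversary. From now on we assume that it holds and argue deterministically.

\paragraph{Bounds along feasible directions.} Let $A^*+H\in\calA$, and let $\calK$ be the support of $A^*$. Then
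\[
0\ge\norm{A^*+H}_{1,1}-\norm{A^*}_{1,1}\ge\norm{H_{\calK^c}}_{1,1}-\norm{H_\calK}_{1,1},
\]
where $H_\calK$ denotes the restriction of $H$ to $\calK$. Hence $\norm{H}_{1,1}\le2\norm{H_\calK}_{1,1}\le2\sqrt k\,\norm{H}_F$, and
\[
\sum_{i=1}^n\norm{H_{i,:}}_1^2\le\min\big\{\norm{H}_{1,1}^2,\ n\norm{H}_F^2\big\}\le4m\norm{H}_F^2 .
\]
Also $\E G\succeq(T-1)I_n$, because $\eta_t$ is independent of $x_{t-1}$. Put $b=2r\sqrt m$. H\"older's inequality and \eqref{eq:E2} now give
\begin{align}
\norm{Hy}_2&\le b\norm{H}_F\qquad\text{whenever }\norm{y}_\infty\le r,\label{eq:lip}\\
\langle H,M\rangle&\le6J\sqrt{kT\ell}\,\norm{H}_F,\label{eq:noise}\\
\sum_t\norm{Hx_t}_2^2=\sum_{i=1}^nH_{i,:}\,G\,H_{i,:}^\top&\ge\big(T-1-12mJ^2\sqrt{T\ell}\,\big)\norm{H}_F^2\ge\frac T2\norm{H}_F^2,\label{eq:re}
\end{align}
where the last step uses $T\ge10^4J^4m^2\ell$.

\paragraph{Comparing with the uncorrupted loss.} Define $F_0(A)=\sum_th(x_{t+1}-Ax_t)$. If $t\notin\tS$, then $D_t=1$ by \eqref{eq:E1}, so the $t$-th terms of $F$ and $F_0$ coincide. After discarding the terms of $F$ with $D_t=0$, the difference $F-F_0$ is thus a sum of at most $4s$ functions of the form $\pm h(y'-Ay)$ with $\norm{y}_\infty\le r$. Since $h$ is $\lambda$-Lipschitz, \eqref{eq:lip} yields
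\begin{equation}\label{eq:compare}
F(A^*+H)-F(A^*)\ge F_0(A^*+H)-F_0(A^*)-4s\lambda b\norm{H}_F .
\end{equation}
Suppose in addition that $b\norm{H}_F\le\lambda/2$. By \eqref{eq:E1} and \eqref{eq:lip}, the residuals $\eta_{t+1}$ and $\eta_{t+1}-Hx_t$ all have norm at most $\lambda$, so they lie where $h$ is quadratic. Therefore
\[
F_0(A^*+H)-F_0(A^*)=\frac12\sum_t\norm{Hx_t}_2^2-\langle H,M\rangle .
\]
Insert this in \eqref{eq:compare} and apply \eqref{eq:noise} and \eqref{eq:re}. As $T\rho/4=6J\sqrt{kT\ell}+4s\lambda b$, we obtain
\begin{equation}\label{eq:growth}
F(A^*+H)-F(A^*)\ge\frac T4\norm{H}_F\big(\norm{H}_F-\rho\big)
\qquad\text{if }A^*+H\in\calA\text{ and }\norm{H}_F\le\frac{\lambda}{2b}.
\end{equation}

\paragraph{Bounding the error of $\hA$.} We have $b/\lambda\le r$ because $\lambda\ge2\sqrt n$, and $k\le m^2$ because $1\le k\le n^2$. So by \eqref{eq:T},
\begin{equation}\label{eq:small}
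\frac{b\rho}{\lambda}\le24\sqrt{\frac{r^2J^2m^2\ell}{T}}+64\,\frac{r^2ms}{T}\le0.24+0.0064<\frac12 .
\end{equation}
If $\norm{\hA-A^*}_F>\rho$, the segment from $A^*$ to $\hA$ would therefore contain a point $A^*+H$ with $\rho<\norm{H}_F\le\lambda/(2b)$. By convexity and the optimality of $\hA$, this point lies in $\calA$ and satisfies $F(A^*+H)\le F(A^*)$. This contradicts \eqref{eq:growth}. Hence $\norm{\hA-A^*}_F\le\rho$.

\paragraph{Bounding the error of $\hU$.} Fix $t$ with $D_t=1$ and put $w_t=\eta_{t+1}-(\hA-A^*)\tx_t$. By \eqref{eq:E1}, \eqref{eq:lip} and \eqref{eq:small}, we have $\norm{w_t}_2\le\lambda/2+b\rho\le\lambda$. Since $z_t=u_t^*+w_t$ by \eqref{eq:obs}, formula \eqref{eq:uhat} reads
\[
\hu_t-u_t^*=w_t-\pi(u_t^*+w_t).
\]
The right-hand side has norm at most $2\lambda$. It vanishes when $u_t^*=0$, and so whenever $t\notin\tS$. Thus $\norm{(\hU-U^*)D}_F^2\le4\lambda^2|\tS|\le8\lambda^2s$. This proves Theorem~\ref{thm:explicit}.\qed

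\paragraph{Lower bound on $T$.} To deduce Theorem~\ref{thm:main}, we take $c_3=2$ and check that its hypothesis implies \eqref{eq:T}. As $1\le k\le n^2-1$, we have $n\ge2$, so $\ell\le5\log(n/\delta)$. Moreover $k(n^2-k)\ge n^2-1$, so
\[
k^2\log(n^2/k)\ge k^2(1-k/n^2)\ge3k/4 .
\]
The middle expression is at least $m^2/4$ if $k\le n^2/2$, and the last one is at least $m^2/4$ otherwise. Consequently
\[
J^4m^2(s+\ell)\le24L,\qquad L\ge\tfrac34\log2,\qquad \alpha:=\log(nL/\delta)\ge\log\big(\tfrac32\log2\big)>\tfrac1{30}.
\]
Let $q=\sqrt{T/L}$. The hypothesis of Theorem~\ref{thm:main} says that $q\ge\sqrt{c'}\,\alpha$. In particular $\log(Tn/\delta)=\alpha+2\log q\le2q$, and
\[
r^2m(s+J^2m\ell)\le4J^4m^2(s+\ell)\log(Tn/\delta)\le192Lq=192\,T/q .
\]
Since $q\ge\sqrt{c'}/30$, both \eqref{eq:T} and $T=Lq^2\ge2$ hold when $c'$ is a large enough absolute constant.

\paragraph{The final bound.} By \eqref{eq:bounds} and $r^2ms/T\le10^{-4}$,
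\[
\rho^2\le1152\,\frac{J^2k\ell}{T}+2048\,\frac{r^2ms}{T}\cdot\frac{\lambda^2s}{T}\le1152\,\frac{J^2k\ell}{T}+\frac{\lambda^2s}{T}.
\]
From \eqref{eq:lambda} we have $\lambda^2\le49\max\{n,\log(T/\delta)\}$. Hence, with probability at least $1-\delta$,
\[
\norm{\hA-A^*}_F^2+\frac1T\norm{(\hU-U^*)D}_F^2\le5760\,\frac{J^2k\log(n/\delta)}{T}+441\max\Big\{n,\log\frac T\delta\Big\}\frac sT .
\]
As $\log(Tn/\delta)\ge\log(T/\delta)\ge1$, Theorem~\ref{thm:main} follows with $c_1=5760$ and $c_2=441$.\qed

\subsection{Proof of Lemma~\ref{lem:event}}\label{app:event}
\begin{proof}
Recall that $T\ge10^4\ell\ge10^4$. Stack $\eta_1,\dots,\eta_T$ into a vector $g\sim\calN(0,I_{nT})$. By \eqref{eq:lds}, the stacked states $x_1,\dots,x_T$ equal $\Gamma g$, where
\[
\Gamma=\sum_{i=0}^{T-1}Z^i\otimes(A^*)^i,
\]
$Z$ is the $T\times T$ lower shift matrix and $\otimes$ is the Kronecker product. The triangle inequality gives $\norm{\Gamma}_2\le J$.

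Each coordinate of each $x_t$ is thus a centered Gaussian with variance at most $J^2$. So the first bound in \eqref{eq:E1} fails with probability at most $2Tn\,e^{-r^2/(2J^2)}=2\delta^2/(Tn)\le\delta/4$.

Next, $v:=\lambda/2-\sqrt n\ge1+\sqrt{2\log(T/\delta)}$, which gives $v^2/2\ge\log(4T/\delta)$. By Lemma~\ref{lem:gauss}(i), the second bound in \eqref{eq:E1} fails with probability at most $Te^{-v^2/2}\le\delta/4$.

Finally, for $i\in[n]$ write $(x_{t,i})_{t=1}^{T-1}=P_ig$ and $(\eta_{t+1,i})_{t=1}^{T-1}=Q_ig$. Here $P_i$ is a submatrix of $\Gamma$ and $Q_i$ is a submatrix of $I_{nT}$, so $\norm{P_i}_2\le J$ and $\norm{Q_i}_2\le1$. We have $G_{ij}=\langle P_ig,P_jg\rangle$ and $M_{ij}=\langle Q_ig,P_jg\rangle$, and $\E M=0$ because $\eta_{t+1}$ is independent of $x_t$. Applying Lemma~\ref{lem:gauss}(ii) to these $2n^2$ entries shows that \eqref{eq:E2} fails with probability at most $4n^2e^{-\ell}=\delta/2$. The three failure probabilities add up to at most $\delta$.
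\end{proof}

\end{document}
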